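# ASYMPTOTICALLY EXACT STOPPING RULES FOR BLINDED SAMPLING IN PRECISION MEDICINE WITH MANY PROFILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing stopping rules for precision medicine guarantee an expected probability of correct selection of at least $1-\alpha$, but their actual error is far below $\alpha$. We remove this conservativeness for large profile spaces, at fixed $\alpha$, for normal samples with unknown variances. Our rule has a finite-sample guarantee under every *blinded* sampling strategy, meaning that labels are secretly permuted within strata of equally likely profiles. Suppose the number of profiles grows, the strata have limiting sizes and weights, and their parameter distributions converge to limits without ties. Then, over any horizon linear in the number of profiles, the rule tracks the unobserved selection error with vanishing slack. In simulation, a companion sampling strategy attains the smallest expected sample size of any blinded procedure, including the leading constant. We also show that blinding cannot simply be dropped. The efficiency results are asymptotic and give no convergence rate.

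## 1 INTRODUCTION

Precision medicine (PM) assigns treatments according to patient profiles. The best treatment for each profile has to be learned from simulation runs or from a clinical trial. Both kinds of samples are expensive, so one wants to stop as soon as the selections are reliable. A standard measure of reliability is $\mathrm{PCS_E}$, the probability of correct selection for a randomly drawn patient.

In the simulation environment, Shen et al. (2021) and Keslin et al. (2022) guarantee $\mathrm{PCS_E}$ through indifference-zone procedures with prescribed sampling. Theorem 1 of Ding et al. (2025) separates stopping from sampling. It guarantees $\mathrm{PCS_E}\ge1-\alpha$, with unknown variances, once the generalized likelihood ratio (GLR) statistics of all profiles exceed their thresholds. Those authors name the remaining conservativeness and larger profile spaces as open directions. Ding et al. (2026) obtain tighter thresholds while controlling the error of each profile separately.

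In the clinical trial environment, Simchi-Levi et al. (2024) give a design for one-parameter families that is optimal as $\alpha\to0$. Jourdan et al. (2023) obtain such optimality for one profile with unknown variances. These results do not determine the best sample size at a fixed level such as $\alpha=0.05$.

We fix $\alpha$ and let the number $m$ of profiles grow. Sampling is blinded: the strategy knows each profile's stratum and data, but not its identity. We prove the following.

- **Validity.** A new stopping rule guarantees $\mathrm{PCS_E}\ge1-\alpha$ for every $m$, every instance and every blinded strategy under which it terminates (Theorem 1).
- **Exactness.** For convergent populations without ties and horizons of order $m$, the rule stops no later than an observer who knows the true means and waits for the error to reach $\alpha-\varepsilon$. This holds with probability tending to one, in both environments (Theorem 2).
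- **Optimality.** For such populations, the optimal expected sample size of blinded simulation procedures is $mv(\alpha)+o(m)$, where $v$ is the value of a one-profile Bayesian problem. One procedure attains it without knowing the population (Theorem 3).

The gain cannot be obtained by tightening profile-by-profile thresholds. Every procedure that controls errors separately loses a factor approaching four in a simple example, and an unbounded factor when near-ties are common (Proposition 1).

Several ingredients come from earlier work. Pooling unrelated decision problems is due to Robbins (1951). Stopping on posterior error is standard in Bayesian selection (Branke et al. 2007). Maximizing a posterior quantity over a confidence set of priors is the localization method of Ignatiadis and Wager (2022). Our lower bound uses a Lagrangian relaxation in the spirit of Whittle (1988).

The main difficulty is that the parameters are fixed, while adaptive sampling couples all the profiles. Hannan and Robbins (1955), Greenshtein and Ritov (2009), and Han and Niles-Weed (2024) compare permuted and independent parameters under nonadaptive observation. We use the method of types to obtain a comparison that holds on every adaptive sampling path, at a cost that can be bounded from the data.

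Section 2 formulates the problem. Section 3 develops and analyzes the stopping rule. Section 4 compares it with existing rules, and Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ treatments and $m$ profiles with known probabilities $p_j$. A profile has a parameter $\lambda=(y_i,\log\sigma_i)_{i\le k}\in\mathbb R^{2k}$. Sampling treatment $i$ under this profile reveals the next entry of an independent stream of $N(y_i,\sigma_i^2)$ variables. An *instance* gives each profile a fixed unknown parameter with a unique best treatment. Selecting $i$ is an error on
$$A_i=\{\lambda: y_i\le\max_{i'\ne i}y_{i'}\}.$$

The profiles form $S$ strata of sizes $m_s$, and $p_j$ is constant on each stratum. Before sampling, the labels within each stratum are permuted uniformly at random. A procedure is *blinded* if its sampling, stopping and selection decisions have no access to this permutation. From now on, $j$ is a label, $s(j)$ is its stratum, and $\theta_j$ is the parameter behind it. The empirical distribution $G_s^m$ of the parameters in stratum $s$ is fixed and unknown.

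Any strategy can be run blinded. Blinding has no effect on a strategy that treats the profiles of a stratum symmetrically, but it hides covariate information finer than the strata. In a clinical trial, the arriving labels are independent draws from $(p_j)$. They are independent of the permutation, so we count them as external randomization.

Let $h_t$ be the history of decisions, outcomes and external randomization after $t$ samples. The selection $\hat i_t(j)$ may be any function of $h_t$, such as the treatment with the largest sample mean. The *realized error* is
$$\ell_t=\sum_{j=1}^m p_j\mathbf 1\{\theta_j\in A_{\hat i_t(j)}\}.$$
For an almost surely finite stopping time $\tau$, we have $\mathrm{PCS_E}=1-\mathbb E\ell_\tau$. The instance stays fixed in all expectations.

In simulation, arbitrary probabilities can be handled by rounding each $p_j$ up to a multiple of $\eta/m$ and stratifying by the rounded value. This overstates $\ell_t$ by at most $\eta$, and the guarantee of Theorem 1 is preserved.

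The efficiency results use the following assumption. Validity does not.

**Assumption 1** The numbers $k$, $S$ and $\alpha\in(0,1)$ are fixed and $m\to\infty$. For each stratum $s$, we have $m_s/m\to\nu_s>0$, and $mp_j\to w_s>0$ for its labels $j$. Moreover, $G_s^m$ converges weakly to a probability distribution $G_s$ under which the best treatment is almost surely unique.

No minimum gap or variance bound is assumed. Under Assumption 1, $W$ denotes a constant bounding all $mp_j$.

## 3 STOPPING RULES

Section 3.1 constructs an upper confidence bound for $\ell_t$. Section 3.2 proves that it is valid and asymptotically exact. Section 3.3 determines the optimal sample size.

### 3.1 The Population Statistic

Fix $\delta\in(0,\alpha/3)$ and an integer $1\le b\le\min_s m_s$. Choose $b$ *calibration labels* in each stratum, independently of the permutation and the streams. Let $X_j\in\mathbb R^{2k}$ consist of the first two entries of each stream of label $j$. Let $t_0$ be the time at which the calibration labels are known and all their $X_j$ have been observed.

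In simulation, the usual initial replications supply these data. In a trial, one can split each label's first $2k$ visits evenly among the treatments and use the first $b$ labels per stratum to receive $2k$ visits.

For a distribution $H$ of parameters, let $\varphi_H$ be the characteristic function of $X_j$ when $\theta_j\sim H$. Let $\hat\varphi_s$ be the empirical characteristic function of the calibration data in stratum $s$. With $\|\cdot\|$ the $L^2$ norm for the standard normal measure, put
$$r=\sqrt{S/(b\delta)},\qquad \mathcal C_s=\{H:\|\varphi_H-\hat\varphi_s\|\le r\},\qquad \mathcal E=\{G_s^m\in\mathcal C_s\text{ for all }s\}.$$

**Lemma 1** We have $\mathbb P(\mathcal E)\ge1-\delta$. Under Assumption 1, if $b\delta\to\infty$, every sequence $H^m$ with $\|\varphi_{H^m}-\varphi_{G_s^m}\|\le2r$ converges weakly to $G_s$. Thus, on $\mathcal E$, the whole set $\mathcal C_s$ shrinks to $G_s$.

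*Proof.* For the calibration labels of stratum $s$, put $\xi_j=e^{\mathrm i\langle\cdot,X_j\rangle}-\varphi_{G_s^m}$. Then $\mathbb E\|\xi_j\|^2\le1$. Sampling without replacement gives $\mathbb E\langle\xi_j,\xi_{j'}\rangle\le0$ for $j\ne j'$. Hence $\mathbb E\|\hat\varphi_s-\varphi_{G_s^m}\|^2\le1/b$, and Markov's inequality with a union bound proves the first claim.

For the second, $\varphi_{H^m}\to\varphi_{G_s}$ in $L^2$, so every subsequence has a further subsequence converging almost everywhere. Lévy's continuity theorem, which needs only almost-everywhere convergence to a characteristic function, shows that the laws of $X_j$ converge. Considering the difference and average of each pair of samples shows that $(y,\sigma^2)$ is tight in $\mathbb R^k\times[0,\infty)^k$ under $H^m$. Any limit point $H$ satisfies $\varphi_H=\varphi_{G_s}$.

This characteristic function gives the values of
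$$\int \exp\big(\mathrm i\langle x,y\rangle-\langle z,\sigma^2\rangle\big)\,dH\qquad\text{for all }x\in\mathbb R^k,\ z_i\ge x_i^2/4 .$$
For fixed $x$, analyticity extends these values to all $z$ with positive coordinates. Uniqueness of Fourier–Laplace transforms gives $H=G_s$. Since $G_s$ has positive variances, convergence also holds in the coordinates $(y,\log\sigma)$. ∎

Let $L_{j,t}(\lambda)$ be the product of the normal densities of the observations of label $j$, with an empty product equal to one. For an integer $u\ge1$, define
$$K_u=[-u,u]^{2k},\qquad \chi_u(\lambda)=\min\{1,(u+1-\|\lambda\|_\infty)^+\},$$
$$\rho^u_{j,t}(H)=\frac{\int\chi_uL_{j,t}\mathbf 1_{A_{\hat i_t(j)}}\,dH}{\int\chi_uL_{j,t}\,dH},\qquad \bar\rho^u_{j,t}=\sup_{H\in\mathcal C_{s(j)}}\rho^u_{j,t}(H),\qquad \zeta^u_s=\sup_{H\in\mathcal C_s}H(K_u^c).$$
We set $0/0=1$ and $\sup\emptyset=0$, and complete the $\sigma$-fields so that the suprema are measurable.

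The quantity $\rho^u_{j,t}(H)$ is a truncated posterior error probability. If $\Pi$ is the posterior proportional to $L_{j,t}\,dH$, then
$$\Pi(A_{\hat i_t(j)}\cap K_u)\le\rho^u_{j,t}(H)\le\Pi(A_{\hat i_t(j)}\cup K_u^c).\tag{1}$$
This follows from $x\le x/z\le x+1-z$ for $0\le x\le z\le1$.

Next, partition $K_{u+1}$ into $n^{2k}$ congruent cubes. Let $\omega^{u,n}_{j,t}$ be the largest oscillation (supremum minus infimum) of $\log L_{j,t}$ on one cube, capped at one. With $D=2k(n^{2k}+1)$, put
$$\kappa^{u,n}_t=SD\log(m+1)+\sum_j\big(\zeta^u_{s(j)}+\omega^{u,n}_{j,t}\big),$$
$$U_t^{u,n}=\sum_jp_j\big(\bar\rho^u_{j,t}+\zeta^u_{s(j)}\big)+\sqrt{\frac12\Big(\sum_jp_j^2\Big)\Big(\kappa_t^{u,n}+\log\frac{t(t+1)}\delta\Big)}.\tag{2}$$
The population statistic is $U_t=\inf_{u,n\ge1}U_t^{u,n}$.

For small $m$, the statistic may never fall below $\alpha$. We therefore allow a backup stopping time $\tau'\ge t_0$ satisfying $\mathbb E[\ell_{\tau'};\tau'<\infty]\le\delta$. It may be an existing rule run at level $\delta$, or simply $\tau'=\infty$. Our stopping rule is
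$$\tau=\min\big\{\tau',\ \inf\{t\ge t_0:U_t\le\alpha-3\delta\}\big\}.\tag{3}$$

### 3.2 The Calibrated Threshold

We compare the true law $\mathbb P$ with an auxiliary law $\tilde{\mathbb P}$. Under $\tilde{\mathbb P}$, the same strategy is run with independent parameters $\theta_j\sim G^m_{s(j)}$.

Given the parameters, $h_t$ has density $\prod_jL_{j,t}(\theta_j)$ with respect to a measure that does not depend on them. This is where blinding is used. Consequently, under $\tilde{\mathbb P}$ the parameters remain independent given $h_t$, with posteriors proportional to $L_{j,t}\,dG^m_{s(j)}$.

Fix $u$ and $n$. Split each cube, and the exterior of $K_{u+1}$, according to the best treatment and membership in $K_u$. This gives at most $D$ *cells*. Let $c_j$ be the cell of $\theta_j$, and let $\boldsymbol c=(c_1,\dots,c_m)$.

**Lemma 2** The density of the $\mathbb P$-law of $(\boldsymbol c,h_t)$ with respect to its $\tilde{\mathbb P}$-law is at most $e^{\kappa_t^\circ}$, where
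$$\kappa_t^\circ=SD\log(m+1)+\sum_j\big(G^m_{s(j)}(K_u^c)+\omega_{j,t}^{u,n}\big).$$

*Proof.* For $\mathbb P(\boldsymbol c)>0$, with the functions $L_{j,t}$ held fixed, the density is
$$\frac{\mathbb P(\boldsymbol c)}{\tilde{\mathbb P}(\boldsymbol c)}\cdot\frac{\mathbb E[\prod_jL_{j,t}(\theta_j)\mid\boldsymbol c]}{\prod_j\bar L_j}.$$
Here $\bar L_j$ is the average of $L_{j,t}$ over the profiles in stratum $s(j)$ and cell $c_j$.

The $\mathbb P$-law of $\boldsymbol c$ is its $\tilde{\mathbb P}$-law conditioned on the true cell counts in every stratum. Within a stratum, the true count vector is a mode of the multinomial distribution (Cover and Thomas 2006, Section 11.1). There are at most $(m+1)^D$ count vectors, so the first factor is at most $(m+1)^{SD}$.

For the second factor, call $j$ *rough* if $c_j$ lies outside $K_{u+1}$ or $\omega^{u,n}_{j,t}=1$. Every other label satisfies $L_{j,t}(\theta_j)\le e^{\omega^{u,n}_{j,t}}\bar L_j$.

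Suppose a cell contains $N$ profiles of one stratum, and $q$ of the corresponding labels are rough. These labels receive profiles without replacement. Each ordered $q$-tuple has probability at most
$$\frac1{N(N-1)\cdots(N-q+1)}\le(N!)^{-q/N}\le e^qN^{-q}.$$
Thus replacing these draws by independent draws costs at most a factor $e$ per rough label. Different cells and strata are independent given $\boldsymbol c$. Finally, the number of labels outside $K_{u+1}$ is at most $\sum_jG^m_{s(j)}(K_u^c)$. Multiplying the bounds proves the lemma. ∎

The next lemma shows that this cost is a small multiple of $m$ over linear horizons. A *bounded record set* $\mathcal D$ consists of all single-label data records with at most $N$ observations, all in $[-R,R]$, for some $N$ and $R$.

**Lemma 3** Under Assumption 1, fix $B>0$ and any sequence of blinded strategies.

(a) For each $\eta>0$ there is a bounded record set $\mathcal D$ such that, with probability tending to one, at every $t\le Bm$ at most $\eta m$ labels have records outside $\mathcal D$.

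(b) For fixed $\mathcal D$ and $u$, we have $\omega^{u,n}\to0$ uniformly on $\mathcal D$ as $n\to\infty$. If $G_s(K_u)>0$ and $H^m\Rightarrow G_s$, then $\rho^u(H^m)\to\rho^u(G_s)$ uniformly on $\mathcal D$, for each selected treatment.

(c) Fix $\gamma>0$ and then any sufficiently large $u$. For $t\le Bm$, let $E_t$ be an event determined by $h_t$, the best treatments of the labels, and the indicators $\mathbf 1\{\theta_j\in K_u\}$. If $\max_t\tilde{\mathbb P}(E_t)\le e^{-\gamma m}$ for large $m$, then $\mathbb P(\bigcup_tE_t)\to0$.

*Proof.* (a) Take $N\ge2B/\eta$. At most $\eta m/2$ labels receive more than $N$ samples. By tightness, choose $R$ so that the expected fraction of labels with one of the first $N$ entries of some stream outside $[-R,R]$ is at most $\eta/4$. Given the permutation, these events are independent across labels, and their expected number does not depend on the permutation. Apply Chebyshev's inequality.

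(b) The likelihood is positive and continuous on the compact set $\mathcal D\times K_{u+1}$, which gives the first claim. The integrands defining $\rho^u$ are bounded and $G_s$-almost everywhere continuous, since the boundary of $A_i$ consists of ties. Their integrals therefore converge for each record. Equicontinuity in the record makes the convergence uniform, and the limiting denominator is bounded away from zero.

(c) By tightness, for large $u$ we have $G_s^m(K_u^c)\le\gamma/8$ for all $m$ and $s$. Apply (a) with $\eta=\gamma/8$, and choose $n$ so that $\omega^{u,n}\le\gamma/8$ on $\mathcal D$. With probability tending to one, $\kappa_t^\circ\le\gamma m/2$ for all $t\le Bm$. Lemma 2 gives $\mathbb P(E_t,\ \kappa_t^\circ\le\gamma m/2)\le e^{-\gamma m/2}$. Sum over $t$. ∎

These lemmas give the finite-sample guarantee and its sharpness.

**Theorem 1** For every $m$, every instance, and every blinded sampling strategy and selection rule,
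$$\mathbb P(\ell_t\le U_t\text{ for all }t\ge t_0)\ge1-2\delta .$$
The rule (3) satisfies $\mathbb E[\ell_\tau;\tau<\infty]\le\alpha$. Hence $\mathrm{PCS_E}\ge1-\alpha$ whenever $\tau$ is almost surely finite, in particular whenever the backup is.

*Proof.* Fix $t$ and a history $h_t$ on which $t\ge t_0$ and $\mathcal E$ holds. Fix $u,n$, and put
$$Y=\sum_jp_j\mathbf 1\{\theta_j\in A_{\hat i_t(j)}\cap K_u\}.$$
This is a function of $(\boldsymbol c,h_t)$. Under $\mathbb P$, we have $\ell_t\le Y+\sum_jp_j\zeta^u_{s(j)}$.

Under $\tilde{\mathbb P}$, the summands of $Y$ are independent given $h_t$. By (1), their total mean is at most $\sum_jp_j\bar\rho^u_{j,t}$. Hoeffding's inequality gives
$$\tilde{\mathbb P}\Big(Y+\sum_jp_j\zeta^u_{s(j)}>U_t^{u,n}\ \Big|\ h_t\Big)\le e^{-\kappa_t^{u,n}}\frac{\delta}{t(t+1)}.$$

On $\mathcal E$, we have $\kappa_t^\circ\le\kappa_t^{u,n}$. By Lemma 2, the measure $\mathbb P(\ell_t>U_t^{u,n},\,h_t\in\cdot\,)$ therefore has density at most $\delta/(t(t+1))$, on these histories, with respect to the $\tilde{\mathbb P}$-law of $h_t$.

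For each history, choose a sequence of pairs $(u,n)$ along which $U_t^{u,n}$ decreases to $U_t$. Monotone convergence gives the same density bound for $\{\ell_t>U_t\}$. Integrate over histories, sum over $t$, and add $\mathbb P(\mathcal E^c)\le\delta$. This proves the first claim.

Since $\ell_t\le1$, it follows that $\mathbb E[\ell_\tau;\tau<\infty]\le(\alpha-3\delta)+2\delta+\delta=\alpha$. ∎

Define $T(x)=\inf\{t\ge t_0:\ell_t\le x\}$. This is when an observer who knows every true mean would stop.

**Theorem 2** Suppose Assumption 1 holds, $\delta\to0$ and $b\delta\to\infty$. For every sequence of blinded strategies and selection rules, and all $B,\varepsilon>0$, with probability tending to one,
$$\ell_t\le U_t\le\ell_t+\varepsilon\quad\text{for all }t_0\le t\le Bm,\tag{4}$$
$$T(\alpha)\le\tau,\qquad \min\{\tau,Bm\}\le T(\alpha-\varepsilon).\tag{5}$$
Suppose also that each sample changes only the sampled label's selection, that $\mathbb P(\ell_{t_0}\ge\alpha)\to1$, and that $T(\alpha-\varepsilon_0)/m$ is bounded in probability for some $\varepsilon_0>0$. Then $\mathbb P(\tau<\infty)\to1$ and $\ell_\tau\to\alpha$ in probability. If $\tau$ is almost surely finite, $\mathrm{PCS_E}\to1-\alpha$.

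*Proof.* Fix $\eta>0$. Choose $u$ large enough for Lemma 3(c) with $\gamma=2\eta^2/W^2$, and so that $G_s(\|\lambda\|_\infty\ge u)<\min\{\eta,1\}$ for all $s$. By Lemma 1, on $\mathcal E$ we have $G_s^m(K_u^c)\le\zeta_s^u\le\eta$ for large $m$.

Let $Y'_t=\sum_jp_j\mathbf 1\{\theta_j\in A_{\hat i_t(j)}\cup K_u^c\}$. By (1) and Hoeffding's inequality given $h_t$,
$$\tilde{\mathbb P}\Big(\sum_jp_j\rho^u_{j,t}(G^m_{s(j)})>Y'_t+\eta\Big)\le e^{-\gamma m}.$$
Lemma 3(c) shows that, with $\mathbb P$-probability tending to one,
$$\sum_jp_j\rho^u_{j,t}(G^m_{s(j)})\le Y_t'+\eta\le\ell_t+(W+1)\eta\qquad\text{for all }t\le Bm.$$

Take $\mathcal D$ from Lemma 3(a), and choose $n$ with $\omega^{u,n}\le\eta$ on $\mathcal D$. By Lemmas 1 and 3(b), on $\mathcal E$ and for large $m$, every record in $\mathcal D$ satisfies $\bar\rho^u\le\rho^u(G_s^m)+\eta$. For the at most $\eta m$ other labels, bound $\bar\rho^u$ and $\omega^{u,n}$ by one. Substitution in (2) gives, with probability tending to one and uniformly for $t_0\le t\le Bm$,
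$$U_t\le\ell_t+(4W+1)\eta+W\sqrt{(3\eta+o(1))/2}.$$
Taking $\eta$ small and using Theorem 1 proves (4).

Applying (4) with $\varepsilon/2$ proves the second part of (5). The first part holds because $\mathbb P(\tau<\infty,\ell_\tau>\alpha)\le2\delta+\delta/\alpha$.

Under the additional conditions, for each $\varepsilon\le\varepsilon_0$ we have $\tau\le T(\alpha-\varepsilon)<\infty$ with probability tending to one. The error changes by at most $W/m$ per sample. Hence $\alpha-\varepsilon-W/m\le\ell_\tau\le\alpha$ with probability tending to one. ∎

### 3.3 The Optimal Sample Size

We now optimize sampling in the simulation environment. Consider a single profile whose observed stratum is drawn from $(\nu_s)$ and whose parameter is drawn from $G_s$. A possibly randomized policy $\pi$ samples sequentially, stops after $N$ samples, and selects a treatment. Define
$$C(\pi)=\mathbb EN,\qquad e(\pi)=\mathbb E[w_s\mathbf 1\{\text{error}\}],\qquad v(x)=\inf\{C(\pi):e(\pi)\le x\}.$$
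Since ties have probability zero, $v$ is finite on $(0,\infty)$. It is nonincreasing, and mixing policies shows that it is convex. Thus it is continuous, and some $\Lambda\ge0$ satisfies
$$C(\pi)+\Lambda e(\pi)\ge v(\alpha)+\Lambda\alpha\qquad\text{for every }\pi.\tag{6}$$

We use two approximation facts.

**(F1)** If $H^m\Rightarrow G_s$, the joint law of the indicators $\mathbf 1_{A_i}$ and the first $N$ entries of all streams converges in total variation, for each fixed $N$. To see this, couple the parameters to converge almost surely and apply Scheffé's lemma. Hence costs and errors converge uniformly over policies with a given finite horizon.

**(F2)** Let $\mathcal P$ be the countable family of finite-horizon policies that use rational randomization probabilities and finitely many comparisons of observations with rational numbers. Then
$$v(\alpha)=\inf\{C(\pi):\pi\in\mathcal P,\ e(\pi)<\alpha\}.$$
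Indeed, continuity of $v$ permits a strict constraint. Truncating a policy after $N$ samples adds at most $\max_sw_s\,C(\pi)/N$ to its error. Its finitely many decision kernels can then be approximated in $L^1$ by rational step functions.

The procedure uses $b=\min\{\lceil\sqrt m\rceil,\min_sm_s\}$, $\delta=\alpha/(4m^{1/4})$, $a=\alpha-3\delta$ and $\tau'=\infty$. It monitors (3) through Step 3.

1. Observe the calibration data.
2. Consider policies in $\mathcal P$ with horizon at most $\log m$. A *worst-case expectation* in stratum $s$ is the supremum, over $H\in\mathcal C_s$, of the expectation at the end of the policy's run. In (2), replace $t$ by $2kbS+\lceil m\log m\rceil$, and replace each $\bar\rho^u_{j,t}$ and $\omega^{u,n}_{j,t}$ by its worst-case expectation plus $m^{-1/4}$. Call the policy *feasible* if the result is at most $a$ for some $(u,n)$. Choose a feasible policy whose worst-case expected sample size, averaged over labels, is within $1/m$ of the infimum.
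3. Run that policy independently on each noncalibration label. Select treatment 1 for labels without a completed run.
4. If no policy is feasible, or (3) has not triggered, proceed in rounds $N=2,4,8,\dots$. In round $N$, take $N$ fresh samples of every treatment–label pair and form Student intervals with miss probability $a/(2kN)$. Certify a label if one interval lies above all its others. Stop, selecting by that round's sample means, when the uncertified labels have total probability at most $a/2$.

**Theorem 3** In the simulation environment, this procedure terminates almost surely and has $\mathrm{PCS_E}\ge1-\alpha$ on every instance. Under Assumption 1, its total sample size $\tau^*$ satisfies
$$\mathbb E\tau^*/m\to v(\alpha).$$
Under the same assumption, every sequence of almost surely terminating blinded procedures with $\mathrm{PCS_E}\ge1-\alpha$ on the given instances satisfies $\liminf\mathbb E\tau/m\ge v(\alpha)$, even if the procedures know the distributions $G_s^m$.

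*Proof.* **Validity and Step 4.** In round $N$, a label is wrongly certified with probability at most $a/(2N)$. These bounds sum to $a/2$. Conditional on reaching Step 4, the expected error is therefore at most $a$. Together with Theorem 1, the overall expected error is at most $a+2\delta\le\alpha$.

As $N\to\infty$, the certification probability tends to one uniformly on compact sets of parameters without ties. This gives termination on every instance.

Under Assumption 1, one such compact set has mass at least $1-a/16$ under every $G_s^m$, for large $m$. Beyond a round number independent of $m$, the expected uncertified probability is thus at most $a/8$. Each later round fails to stop with probability at most $1/4$, while round sizes only double. Hence Step 4 has conditional expected cost $O(m)$.

**Upper bound.** Fix $\pi\in\mathcal P$ with $e(\pi)<\alpha$, and work on $\mathcal E$. For large $u$, Lemma 1, Lemma 3(b), (F1) and (1) bound the worst-case expectation of $\bar\rho^u$ in stratum $s$ by
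$$\mathbb P_{G_s,\pi}(\text{error})+G_s(K_u^c)+o(1).$$
By taking first $u$ and then $n$ large, we also make $\zeta_s^u$ and the worst-case expectation of $\omega^{u,n}$ arbitrarily small for large $m$. So $\pi$ is feasible for all large $m$. By (F1), the chosen policy has worst-case average cost at most $C(\pi)+o(1)$.

Condition on the permutation and the calibration data. The completed runs in Step 3 are independent. Since $G_s^m\in\mathcal C_s$, their expected totals of $\bar\rho^u$, $\omega^{u,n}$ and sample size in stratum $s$ are at most $m_s$ times the corresponding worst-case expectations.

The calibration labels add at most $b=o(m^{3/4})$ to each of the first two totals. By Chebyshev's inequality, the margins $m_sm^{-1/4}$ suffice with probability tending to one. Step 4 is therefore reached with probability $o(1)$, and
$$\mathbb E\tau^*\le2kbS+m\big(C(\pi)+o(1)\big)+\delta m\log m+o(1)\,O(m).$$
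By (F2), $\limsup\mathbb E\tau^*/m\le v(\alpha)$.

**Lower bound.** Take any of the competing procedures, and continue its sampling arbitrarily after it stops. Under $\tilde{\mathbb P}$, let $V_{j,t}$ be the infimum, over one-profile continuation policies, of
$$\tilde{\mathbb E}\big[\text{additional samples}+\Lambda mp_j\mathbf 1\{\text{error}\}\ \big|\ \text{record of label }j\text{ at time }t\big].$$
Stopping immediately shows that $0\le V_{j,t}\le\Lambda W$ and $\sum_jV_{j,t}\le\Lambda m\tilde{\mathbb E}[\ell_t\mid h_t]$. Taking one more sample and then continuing nearly optimally shows that $t+\sum_jV_{j,t}$ is a submartingale. Its increments are bounded by $1+\Lambda W$.

Fix $\varepsilon>0$ and $B>v(\alpha)+\Lambda\alpha$. Apply Azuma's inequality to this submartingale and Hoeffding's inequality to $\ell_t$ given $h_t$. For some $\gamma>0$, all large $m$ and all $t\le Bm$,
$$\tilde{\mathbb P}\Big(t+\Lambda m\ell_t<\sum_jV_{j,0}-\varepsilon m\Big)\le e^{-\gamma m}.\tag{7}$$

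A nearly optimal policy for $V_{j,0}$ uses at most $\Lambda W+1$ samples in expectation. Truncating it at horizon $N$ increases its objective by at most $\Lambda W(\Lambda W+1)/N$. Applying (F1) and (6), and then letting $N\to\infty$, gives
$$\liminf_{m\to\infty}\frac1m\sum_jV_{j,0}\ge v(\alpha)+\Lambda\alpha.$$

Lemma 3(c) transfers (7) to $\mathbb P$. With probability tending to one,
$$t/m+\Lambda\ell_t\ge v(\alpha)+\Lambda\alpha-2\varepsilon$$
for all $t\le Bm$, and the inequality is automatic for larger $t$. Evaluate it at $\tau$ and take expectations. Using $\mathbb E\ell_\tau\le\alpha$ and letting $\varepsilon\to0$ completes the proof. ∎

## 4 ANALYTICAL COMPARISONS

Throughout this section, $S=1$, $p_j=1/m$ and $G=G_1$.

### 4.1 Existing Rules

Call a procedure *separately calibrated* if it terminates almost surely and there are constants $a_j$, with average at most $\alpha$, such that label $j$ is wrong with probability at most $a_j$ under every parameter assignment. This describes the unstructured $\mathrm{PCS_E}$ rule of Ding et al. (2026) with zero indifference zone, when it terminates. It also describes any fixed-confidence single-profile method applied profile by profile.

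For a parameter with best treatment $i^*$, put
$$\Psi(\lambda)=\max_{i\ne i^*}\frac{2(\sigma_{i^*}+\sigma_i)^2}{(y_{i^*}-y_i)^2}.$$
Let $f(x)=(1-2x)\log((1-x)/x)$ for $x\le1/2$, and $f(x)=0$ otherwise.

**Proposition 1** Suppose Assumption 1 holds and $\alpha<1/2$.

(a) Every blinded, separately calibrated procedure satisfies $\liminf\mathbb E\tau/m\ge f(\alpha)\int\Psi\,dG$.

(b) Under equal allocation and sample-mean selection, the rule (3), tuned as in Theorem 2, has $\tau/m$ bounded in probability. Any rule requiring all plug-in GLR statistics to exceed thresholds bounded below by a positive constant has $\tau/m\to\infty$ in probability. This includes the rules of Ding et al. (2025).

*Proof.* (a) We use Lemma 1 of Kaufmann et al. (2016). For two bandit models and an almost surely finite stopping time, the sum of expected sample counts times per-sample Kullback–Leibler divergences is at least the binary divergence between the two probabilities of any stopped event.

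Condition on the permutation. For label $j$, move the means of $i^*$ and the maximizing $i$ toward each other, in proportion to their standard deviations, until they just cross. In the limit, both per-sample divergences equal $1/\Psi(\theta_j)$. Label $j$ therefore needs at least $\Psi(\theta_j)f(a_j)$ samples in expectation. Average over the permutation and use that $f$ is convex and nonincreasing. Fatou's lemma for weak convergence gives the claim.

(b) After a sufficiently large fixed number of rounds, $\ell_t<\alpha/2$ with probability tending to one. Theorem 2 gives the first claim.

For the second, fix the number of rounds. The plug-in statistic is half the squared difference of two sample means divided by its estimated variance. If every stream of a label begins sufficiently near $1,-1,0,\dots,0$, its statistics stay below the thresholds throughout these rounds. This event has probability bounded below on compact parameter sets. With probability tending to one, it occurs for some label. ∎

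The integral in (a) is infinite if variances are bounded below and the top gap has a density bounded below near zero. Yet $v(\alpha)$ is always finite.

There is also a gain without near-ties. Let $k=2$, let the variances be one, and let the mean vector be $(d,0)$ or $(0,d)$ with equal probability. The bound in (a) is $8f(\alpha)/d^2$. The sequential probability ratio test with boundaries $\pm\log((1-\alpha)/\alpha)$ has error at most $\alpha$. Its information per sample is $d^2/2$, and its overshoot vanishes as $d\to0$. Wald's identity gives
$$v(\alpha)\le(2+o(1))f(\alpha)/d^2\qquad(d\to0).$$
Thus Theorem 3 improves on every separately calibrated procedure by a factor of at least $4-o(1)$ in this example.

### 4.2 The Need for Blinding

The guarantee of Ding et al. (2025) also covers unblinded strategies. That generality is incompatible with exactness.

**Proposition 2** There are $\alpha$ and $G$, with $k=2$, for which no stopping rule based only on the observed decisions and outcomes has both of the following properties:

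- $\mathbb E[\ell_\tau;\tau<\infty]\le\alpha$ for all instances and all unblinded strategies;
- (5) holds with probability tending to one, for all $B,\varepsilon>0$ and all blinded strategies, whenever $G^m_1\Rightarrow G$.

*Proof.* Let all variances be one. Under $G$, treatment 1 has mean zero, and treatment 2 has mean $\pm1$ with equal probability. Draw the parameters independently from $G$, so that $G_1^m\Rightarrow G$ almost surely.

First sample each treatment twice, one label at a time. Select treatment 1 until a label has these four observations, and select by sample means afterward. The error probability after initialization is $e_0=\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Next, make one pass through the labels, giving some of them one more sample of treatment 1. Thereafter, sample only treatment 1 of label 1.

A blinded strategy gives each label the extra sample with probability $1/2$. Its error after the pass converges to
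$$e_1=\tfrac12\big(\Phi(-1)+\Phi(-\sqrt{6/5})\big)<e_0.$$

An unblinded strategy may have the instance built in. Let $I_j$ indicate that the selection after initialization is wrong, and put $q_j=\mathbb E[I_j\mid X_j]$. This strategy takes the extra sample with probability $(1-I_j+q_j)/2$. Given $X_j$, that probability averages to $1/2$. Treatment 1 has the same distribution for every label, so the two strategies produce identically distributed sequences of decisions and outcomes.

Let $g(X_j)>0$ be the probability that the extra sample reverses the selection. Taking it changes the expected error indicator by $g(X_j)(1-2I_j)$. The second strategy's error after the pass therefore converges to
$$e_2=e_1+\mathbb E[g(X_j)q_j(1-q_j)]>e_1.$$
By the law of large numbers for partial sums, its error stays above $\min\{e_0,e_2\}-o(1)$ at all times, with probability tending to one.

Choose $\alpha\in(e_1,\min\{e_0,e_2\})$. Property (5) forces stopping by time $5m$ with probability tending to one under the first strategy, and hence under the second. For large $m$, the second strategy's expected error at stopping then exceeds $\alpha$. The same must hold for some fixed instance and its associated strategy. ∎

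## 5 CONCLUSION

For blinded sampling and convergent populations without ties, a finite-sample $\mathrm{PCS_E}$ guarantee costs only $o(m)$ more simulation samples than the optimal Bayesian procedure that knows the population. The stopping rule does not have to certify every profile. It bounds the population error directly, and this bound is asymptotically exact over linear horizons in both simulation and clinical trials.

The results do not cover the probability that all profiles are correct simultaneously. We prove no convergence rate and report no numerical experiments. The calibration involves deconvolution and optimization over distributions, so the gains may require very large $m$. Finding sharp rates and an efficient implementation remains open.
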